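\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\E}{\mathbf{E}\,}
\newcommand{\R}{\mathbf{R}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\e}{\varepsilon}
\newcommand{\s}{\sigma}
\newcommand{\la}{\lambda}
\newcommand{\td}{\widetilde D}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cqfd}{\hfill$\blacksquare$\medbreak}

\title{The Exact Order of the Expected Supremum\\
of Weighted Random Dirichlet Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $S=\E\sup_t|\sum_{n\le N}\e_n d(n)n^{-\s-it}|$, where the $\e_n$ are
independent random signs and $d\ge0$. Lifshits and Weber bounded $S$ from
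above when $d(kp^j)\le C_0\,d(k)j^H$. We give an upper bound, built from
the prime multiplicities and valid for all weights, and prove that it is
the exact order of $S$ for every weight of their class and every $\s>0$.
At $\s=0$ it is exact for a natural subclass, and within a factor
$O((\log\log N)^{1/2})$ for the whole class. The lower bound rests on
Ginibre's correlation inequality. A second, less explicit formula gives
the order of $S$ with no assumption on the weights. We also prove
$S=O(N^{1-\s}/\log N)$ for $0\le\s<1$, assuming only $d(kp)\le C_0\,d(k)$
and $\sum_{m\le M}d(m)^2=O(M^{1+2b})$ with $b<1/2$. This range of $b$ is
optimal.
\end{abstract}

\section{Introduction}

Fix a sequence of weights $\{d(n),n\ge1\}$, a real $\s\ge0$ and an integer
$N\ge2$, and let $(\e_n)$ be independent Rademacher variables. This paper
is about the size of
\[
 S=\E\sup_{t\in\R}\Big|\sum_{n=1}^N\e_n\,d(n)\,n^{-\s-it}\Big|,
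\]
whose growth in $N$ governs the uniform convergence of the corresponding
random Dirichlet series. The signs of the weights have no effect on $S$,
so we always take $d\ge0$. We write $a_n=d(n)n^{-\s}$ for $n\le N$, and
$a_n=0$ for $n>N$.

As usual, the problem can be moved to a torus. The letters $p,p'$ denote
primes, $p_1<\dots<p_\tau$ are the primes up to $N$, and $v_p(n)$ is the
exponent of $p$ in $n$. With $\T=\R/\Z$, each $n\le N$ defines a character
$\chi_n(z)=\exp(2\pi i\sum_j v_{p_j}(n)z_j)$ of $\T^\tau$. Bohr's classical
application of Kronecker's theorem (see \cite{Q}) gives
\begin{equation}\label{bohr}
 S=\E\sup_{z\in\T^\tau}\Big|\sum_{n\le N}\e_na_n\chi_n(z)\Big|.
\end{equation}

For $d\equiv1$ the order of $S$ is $N^{1-\s}/\log N$. This is due to
Hal\'asz when $\s=0$ and to Queff\'elec when $0\le\s<1/2$; see \cite{Q}
and the account in \cite{LW1}, where sums over integers without large
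prime factors are studied. Lifshits and Weber \cite{LW2} then treated
weights satisfying
\begin{equation}\label{LW}
 d(kp^j)\le C_0\,d(k)\,j^H\qquad\text{for all $k,j\ge1$ and all primes $p$.}
\end{equation}
Put $\td_2(M)^2=\max_{m\le M}m^{-1}\sum_{n\le m}d(n)^2$. Their main
theorem says that, under \eqref{LW} and for $0\le\s\le1/2$,
\begin{equation}\label{LWbound}
 S\le C_{d,\s}\,\frac{N^{1-\s}\,\td_2(N)}{\log N},
\end{equation}
and that the factor $\td_2(N)$ may be dropped if $\td_2(M)=O(M^b)$ with
$b<(\sqrt5-1)/4$. For $\s<1/2$, Weber \cite{W} obtained \eqref{LWbound}
for sub-multiplicative weights with $d(kp)\le C_0\,d(k)$ and
$d(p^j)=O(\rho^j)$, $\rho<\sqrt2$. He also sharpened it in terms of the
largest prime involved.

These estimates retain little information about $d$, whereas the class
\eqref{LW} is very large. It contains, for instance, the indicator of any
set that is closed under taking divisors, and $S$ may then be far smaller
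than $N^{1-\s}/\log N$. Our aim is to find the order of $S$ for each
individual weight.

\medskip
This requires finer characteristics of the weights. For
$A\subset\{1,\dots,N\}$, let $A^c$ be its complement in $\{1,\dots,N\}$,
and put
\[
 \mu(A)=\sum_{n\in A}a_n^2,\qquad w_p^2=\sum_{n\le N}v_p(n)\,a_n^2 .
\]
Our main characteristic $\Phi$ is defined by
\begin{equation}\label{defG}
 G(\la)=\min_{A}\Big\{\la\,\mu(A^c)+
   \sum_{p\le N}\log\Big(1+\la\sum_{n\in A}v_p(n)\,a_n^2\Big)\Big\},
 \qquad
 \Phi=a_1+\int_0^\infty G(\la)\,\frac{d\la}{\la^{3/2}} .
\end{equation}
For the lower bound we use the following condition, in which $K\ge1$:
\begin{equation}\label{D}
 a_{np^j}\le K\,a_n\qquad
 \text{for all $n$, all primes $p$ and all $1\le j\le v_p(n)+1$.}
\end{equation}

{\bf Example 1.} If $\s>0$, every weight satisfying \eqref{LW} satisfies
\eqref{D}, with $K=\max(1,\,C_0\sup_j j^H2^{-j\s})$.
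\medskip

{\bf Example 2.} Let $\s=0$. The indicator of a divisor-closed set
satisfies \eqref{D} with $K=1$. A multiplicative weight with $d(p)\le C_0$
and $d(p^{j+1})\le(1+1/j)^Hd(p^j)$ for $j\ge1$ satisfies it with
$K=\max(C_0,3^H)$. These multiplicative weights, which include the divisor
function, are singled out in \cite{LW2}.
\medskip

Unless stated otherwise, $c,C$ denote positive absolute constants, and
$X\asymp Y$ means $cY\le X\le CY$.

\begin{thm}\label{t1}
Let $\s\ge0$ and $N\ge2$.

a) Upper bound. For every weight,
\[
 S\le C\,\Phi\qquad\text{and}\qquad \Phi\le a_1+2\pi\sum_{p\le N}w_p .
\]

b) Lower bound. If \eqref{D} holds, then $S\ge c\,\Phi/K$. In particular,
for every weight satisfying \eqref{LW} and every $\s>0$,
\[
 S\asymp\Phi ,
\]
with constants depending only on $C_0$, $H$ and $\s$.

c) If \eqref{D} is assumed for $j=1$ only, then
$S\ge c\,\Phi/\big(K(\log\log 3N)^{1/2}\big)$. This applies to every
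weight satisfying \eqref{LW}, also when $\s=0$.
\end{thm}

The loss in c) cannot be avoided, see Remark \ref{sharp}. The next theorem
covers this case and all others, at the price of a less explicit formula.
Let $q(A)$ be the largest cardinality of a set $B\subset A$ whose
$2^{|B|}$ subset products are distinct, and put
\[
 U_r=\min\{\mu(A^c):\ q(A)\le r\},\qquad r=0,1,2,\dots
\]

\begin{thm}\label{t2}
For every weight, every $\s\ge0$ and every $N\ge2$,
\[
 S\asymp a_1+\sum_{r\ge0}\Big(\frac{U_r}{r+1}\Big)^{1/2}.
\]
\end{thm}

Part a) of Theorem \ref{t1} yields the bound of Hal\'asz type under much
weaker assumptions than those of \cite{LW2}.

\begin{cor}\label{c3}
Let $0\le\s<1$ and $0\le b<1/2$. Assume that, uniformly in the prime $p$
and in $M\ge1$,
\begin{equation}\label{avg}
 \sum_{m\le M}d(mp)^2=O(M^{1+2b}).
\end{equation}
This is the case if $d(kp)\le C_0\,d(k)$ for all $k,p$ and
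$\td_2(M)=O(M^b)$. Then
\[
 S\le C_{d,\s}\,\frac{N^{1-\s}}{\log N}\qquad(N\ge2).
\]
The statement is false for $b=1/2$.
\end{cor}

\begin{rem}\rm
Condition \eqref{LW} forces $d(n)=O(n^\delta)$ for every $\delta>0$. The
wider range of $b$ is therefore a gain only because \eqref{LW} has been
relaxed as well. For an example, take $d(n)=\rho^{\Omega(n)}$, where
$\Omega(n)=\sum_pv_p(n)$. If $0<\rho<2$, the Euler product of
$\sum d(n)^2n^{-s}$ converges for some $s<2$, and Corollary \ref{c3}
applies. If $\rho\ge2$, the largest power of $2$ up to $N$ gives
$S\ge\max_n a_n\ge(N/2)^{1-\s}$. So the bound $O(N^{1-\s}/\log N)$ holds
precisely for $\rho<2$. The results of \cite{LW2} and \cite{W} need
$\rho\le1$ and $\rho<\sqrt2$ respectively.
\end{rem}

\begin{rem}\label{sharp}\rm
Let $\s=0$, $N=2^J$, $d(2^j)=(J+1-j)^{-2}$ for $0\le j\le J$, and $d=0$
elsewhere. Then \eqref{LW} holds with $C_0=4$, $H=2$, and $S\le\pi^2/6$.
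The term $n=N$ alone gives $G(\la)\ge\min(\la,\log(1+\la J))$, whence
$\Phi\ge2(\log J)^{1/2}-2$. Thus the factor $(\log\log3N)^{1/2}$ in
Theorem \ref{t1} c) has the right order.
\end{rem}

Both theorems start from the entropy criterion of Dudley, Fernique and
Marcus--Pisier \cite{MP}. It expresses $S$ through the volumes of metric
balls in $\T^\tau$, and the problem is to evaluate these volumes uniformly
in the dimension. The main new step is the lower bound of
Theorem \ref{t1}, where an inequality of Ginibre \cite{G} lets us treat
the primes one at a time. Theorem \ref{t2} is a fairly short consequence
of the entropy criterion, a theorem of Rodr\'{\i}guez-Piazza \cite{RP}, and
the Riesz product argument behind Chang's lemma \cite{Ch}. In Section 4 we
evaluate $\Phi$ in closed form in some cases, among them all
multiplicative weights satisfying \eqref{LW} on the line $\s=1/2$.

\section{Proof of Theorem \ref{t1}}

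We first replace $S$ by an integral of the function
\[
 h(\la)=-\log\int_{\T^\tau}e^{-\la\psi(z)}\,dz,
 \qquad\text{where}\quad
 \psi(z)=\sum_{n\le N}a_n^2\big(1-\re\chi_n(z)\big),
\]
and then compare $h$ with $G$ pointwise. Note that $h$ is nondecreasing
and concave, with $h(0)=0$. For $f\ge0$ write
$\I[f]=\int_0^\infty f(\la)\la^{-3/2}d\la$, so that
\begin{equation}\label{scale}
 \I[f(\kappa\,\cdot)]=\kappa^{1/2}\,\I[f]\qquad(\kappa>0).
\end{equation}

The canonical distance of the process in \eqref{bohr} is
$(2\psi(z-z'))^{1/2}$. Since the characters $\chi_n$ are distinct, the
Marcus--Pisier theorem (\cite{MP}, see also \cite{LT}, Chapter 13) states
that, with absolute constants,
\begin{equation}\label{MP}
 S\asymp\Big(\sum_na_n^2\Big)^{1/2}+\int_0^\infty\ell_0(u)^{1/2}\,du,
 \qquad
 \ell_0(u)=-\log\operatorname{mes}\{z:\psi(z)\le u^2\}.
\end{equation}
Here $\operatorname{mes}$ is the normalized Haar measure.

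\begin{lem}\label{leg}
Let $\ell:(0,\infty)\to[0,\infty)$ be nonincreasing, and put
$L(\la)=\inf_{u>0}(\ell(u)+\la u^2)$. Then
$4\int_0^\infty\ell^{1/2}du\le\I[L]\le8\int_0^\infty\ell^{1/2}du$.
\end{lem}

{\bf Proof.} The set $\{u>0:\ell(u)>\la u^2\}$ is an interval, possibly
empty, with endpoints $0$ and $u_\la$. For $u>u_\la$ we have
$\ell(u)\le\la u^2$. For $u<u_\la$ we have $\ell(u)\ge\la u_\la^2$, by
monotonicity. Hence $\la u_\la^2\le L(\la)\le2\la u_\la^2$. By Fubini's
theorem,
\[
 \int_0^\infty u_\la^2\,\la^{-1/2}d\la
 =\int_0^\infty2u\int_0^{\ell(u)/u^2}\la^{-1/2}d\la\,du
 =4\int_0^\infty\ell(u)^{1/2}du .
\]
\cqfd

\begin{lem}\label{free}
For every weight, $S\asymp a_1+\I[h]$.
\end{lem}

{\bf Proof.} Let $V=\sum_{n\ge2}a_n^2$, which we may assume positive. The
function $\psi$ takes its values in $[0,2V]$ and has mean $V$. By
convexity $e^{-h(\la)}\le(1+e^{-2\la V})/2$, and so
\begin{equation}\label{hsmall}
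 h(\la)\ge\tfrac12\big(1-e^{-2\la V}\big)\ge\tfrac14\min(1,2\la V).
\end{equation}
In particular $\I[h]\ge cV^{1/2}$.

Let $L$ correspond to $\ell_0$ as in Lemma \ref{leg}. For every $u>0$,
\[
 e^{-\ell_0(u)-\la u^2}\le e^{-h(\la)}\le e^{-\ell_0(u)}+e^{-\la u^2}.
\]
The left inequality gives $h\le L$. The right one, used with
$\la u^2=h(\la)+\log2$, gives $L\le2h+2\log2$. Also $L(\la)\le2\la V$,
because $\ell_0(\sqrt{2V})=0$. Together with \eqref{hsmall}, these bounds
yield $h\le L\le10h$. Now apply \eqref{MP} and Lemma \ref{leg}. \cqfd

{\bf Proof of the upper bound.} Fix $\la$ and $A$, and put
$y_p=\la\sum_{n\in A}v_p(n)a_n^2$. Consider the box
\[
 |z_j|\le\frac1{2(1+y_{p_j})},\qquad 1\le j\le\tau,
\]
of measure $\prod_p(1+y_p)^{-1}$. Since $1-\cos x\le|x|$, on this box
\[
 \la\psi(z)\le2\la\mu(A^c)+\pi\sum_p\frac{y_p}{1+y_p}
 \le2\la\mu(A^c)+\pi\sum_p\log(1+y_p).
\]
Restricting the integral that defines $h$ to the box, and minimizing over
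$A$, we get $h\le5G$. Lemma \ref{free} now gives $S\le C\Phi$.

The choice $A=\{1,\dots,N\}$ in \eqref{defG} shows that
$G(\la)\le\sum_p\log(1+\la w_p^2)$. As
$\int_0^\infty\log(1+\la)\la^{-3/2}d\la=2\pi$, the second inequality of a)
follows from \eqref{scale}.
\bigskip

{\bf Proof of the lower bound.} We need two tools. The first is Ginibre's
inequality for plane rotators \cite{G}.

\begin{lem}[Ginibre]\label{gin}
Let $\gamma,\gamma_1,\dots,\gamma_m$ be characters of a finite dimensional
torus, and let $\beta_1,\dots,\beta_m\ge0$. Consider the probability
measure with density proportional to $\exp(\sum_k\beta_k\re\gamma_k)$. The
mean of $\re\gamma$ under this measure is nonnegative, and it is
nondecreasing in each $\beta_k$.
\end{lem}

The second tool is one-dimensional. It is the only place where \eqref{D}
enters.

\begin{lem}\label{one}
Let $\phi(\theta)=\sum_{l\ge0}x_le^{2\pi il\theta}$ be a polynomial with
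$x_l\ge0$, and let $|\theta|\le1/2$. If $x_l\le K^2x_m$ whenever
$m\le l\le2m+1$, then
\begin{equation}\label{one1}
 \phi(0)-|\phi(\theta)|\ge cK^{-2}\sum_{l\ge1}x_l\min(1,l^2\theta^2).
\end{equation}
If we only know that $x_l\le K^2x_{l-1}$ for $l\ge1$, then
\begin{equation}\label{one2}
 \phi(0)-|\phi(\theta)|\ge cK^{-2}\,\theta^2\sum_{l\ge1}x_l .
\end{equation}
\end{lem}

{\bf Proof.} Choose $\alpha$ with
$\phi(\theta)=|\phi(\theta)|e^{i\alpha}$, and set
$y_m=1-\cos(2\pi m\theta-\alpha)\ge0$. Then
$\phi(0)-|\phi(\theta)|=\sum_mx_my_m$. We claim that for any block $J$ of
$R\ge2$ consecutive integers,
\begin{equation}\label{block}
 \frac1R\sum_{m\in J}y_m\ge c\min(1,R^2\theta^2).
\end{equation}
The left side is at least $1-\Delta$, where
$\Delta=R^{-1}|\sum_{m\in J}e^{2\pi im\theta}|$. If $R|\theta|\ge1$, then
$\Delta\le(2R|\theta|)^{-1}\le1/2$. If $R|\theta|<1$, we use
\[
 1-\Delta\ge\frac{1-\Delta^2}2
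 =\frac1{R^2}\sum_{m,m'\in J}\sin^2\big(\pi(m-m')\theta\big).
\]
At least $cR^2$ pairs satisfy $R/4\le|m-m'|\le R/2$, and each of them
contributes at least $R^2\theta^2/4$ to the sum. This proves
\eqref{block}.

For $l\ge1$ take $J_l=\{\lfloor l/2\rfloor,\dots,l\}$, so that
$|J_l|\ge(l+2)/2$. We have $m\in J_l$ exactly when $m\le l\le2m+1$. Thus
$m$ lies in at most $m+2$ blocks, each of size at least $(m+2)/2$.
Therefore
\[
 c\sum_{l\ge1}x_l\min(1,l^2\theta^2)
 \le\sum_{l\ge1}\frac{x_l}{|J_l|}\sum_{m\in J_l}y_m
 \le K^2\sum_mx_my_m\sum_{l:\,m\in J_l}\frac1{|J_l|}
 \le2K^2\sum_mx_my_m ,
\]
which is \eqref{one1}. The same computation with $J_l=\{l-1,l\}$ gives
\eqref{one2}. \cqfd

Assume now \eqref{D}. We shall prove that, for an absolute constant
$c_1\in(0,1]$,
\begin{equation}\label{goal}
 G(c_1K^{-2}\la)\le C\,h(\la)\qquad(\la>0).
\end{equation}
By \eqref{scale} this gives $\I[G]\le CK\,\I[h]$, and b) follows from
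Lemma \ref{free}. Fix $\la>0$.
\medskip

{\bf Step 1. Choice of a set.} Let $\nu$ be the probability measure on
$\T^\tau$ with density $\exp(h(\la/2)-\la\psi/2)$, and put
\begin{equation}\label{defA}
 A=\Big\{n\le N:\ \int\re\chi_n\,d\nu\ge\tfrac12\Big\}.
\end{equation}
We have $h'(\la/2)=\int\psi\,d\nu\ge\mu(A^c)/2$. By concavity,
$(\la/2)h'(\la/2)\le h(\la/2)\le h(\la)$. Hence
\begin{equation}\label{massA}
 \la\,\mu(A^c)\le4h(\la).
\end{equation}
No assumption on the weights has been used in this step.
\medskip

{\bf Step 2. Separation of the primes.} Identify $\T^j$ with the subgroup
of $\T^\tau$ on which $z_{j+1}=\dots=z_\tau=0$, and set
\[
 Z_j=\int_{\T^j}\exp\Big(\la\sum_na_n^2\re\chi_n\Big),\qquad 0\le j\le\tau .
\]
Then
\begin{equation}\label{chain}
 h(\la)=\log\frac{Z_0}{Z_\tau}=\sum_{j=1}^\tau\log\frac{Z_{j-1}}{Z_j}.
\end{equation}
Fix $j$, write $p=p_j$, and let $k$ run over the integers up to $N$ that
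are not divisible by $p$. Define
\[
 \phi_k(\theta)=\la\sum_{l\ge0}a_{kp^l}^2\,e^{2\pi il\theta},
 \qquad
 \Lambda(\xi)=\log\int_{\T^{j-1}}\exp\Big(\sum_k\re(\xi_k\chi_k)\Big),
\]
where $\xi=(\xi_k)$ is a complex vector. With $\phi=(\phi_k)$, we have
\[
 Z_{j-1}=e^{\Lambda(\phi(0))},\qquad
 Z_j=\int_{-1/2}^{1/2}e^{\Lambda(\phi(\theta))}\,d\theta .
\]
Expand the exponential in the definition of $\Lambda$ as a power series in
the $\xi_k$ and $\overline{\xi_k}$. A product of characters has integral
$0$ or $1$, so after integration all coefficients are nonnegative. Writing
$|\xi|=(|\xi_k|)$, we obtain the familiar diamagnetic inequality
\begin{equation}\label{dia}
 \Lambda(\xi)\le\Lambda(|\xi|).
\end{equation}

Next we bound the gradient of $\Lambda$ from below at vectors $\xi$ with
nonnegative real coordinates. There $\partial_k\Lambda(\xi)$ is the mean of
$\re\chi_k$ under a measure of the kind considered in Lemma \ref{gin}. So
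it is nonnegative, and nondecreasing in every coordinate of $\xi$. Let
$\mathcal K$ be the set of those $k$ for which $kp^l\in A$ for some
$l\ge0$. We claim that
\begin{equation}\label{grad}
 \partial_k\Lambda\big(\phi(0)/2\big)\ge\tfrac12\qquad(k\in\mathcal K).
\end{equation}
Indeed, let $n=kp^l\in A$. Multiply the density of $\nu$ by
$\exp(\beta\sum_{m\ge j}\cos2\pi z_m)$, $\beta\ge0$, and normalize. By
Lemma \ref{gin}, the mean of $\re\chi_n$ remains at least $1/2$. As
$\beta\to\infty$, these measures converge weakly to the probability measure
on $\T^{j-1}$ with density proportional to
$\exp(\frac12\sum_k\phi_k(0)\re\chi_k)$. On $\T^{j-1}$ we have
$\chi_n=\chi_k$, and \eqref{grad} follows.

Integrate the gradient of $\Lambda$ along the segment from
$|\phi(\theta)|$ to $\phi(0)$. All coordinates are nondecreasing along this
segment, and on its second half they are at least those of $\phi(0)/2$. By
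\eqref{dia} and \eqref{grad},
\[
 \Lambda(\phi(0))-\Lambda(\phi(\theta))
 \ge\frac14\sum_{k\in\mathcal K}\big(\phi_k(0)-|\phi_k(\theta)|\big).
\]
Condition \eqref{D} allows us to apply \eqref{one1} to each $\phi_k$. Since
$v_p(n)^2\ge v_p(n)$, the right side is at least $\Psi_p(2|\theta|)$, where
\[
 \Psi_p(x)=\eta\sum_{n\in A}a_n^2\min\big(1,v_p(n)x^2\big),
 \qquad \eta=c_1K^{-2}\la,
\]
and $c_1\in(0,1]$ is a suitable absolute constant. Thus
$Z_j/Z_{j-1}\le\int_0^1e^{-\Psi_p(x)}dx$, and \eqref{chain} gives
\begin{equation}\label{sumg}
 \sum_{p\le N}g_p\le h(\la),\qquad\text{where}\quad
 g_p=-\log\int_0^1e^{-\Psi_p(x)}\,dx .
\end{equation}

{\bf Step 3. Return to $G$.} For each $p$ we find $x_p\in(0,1]$ such that
\begin{equation}\label{xp}
 \log(1/x_p)+\Psi_p(x_p)\le11\,g_p .
\end{equation}
Put $y=\Psi_p(1)$. On $[0,1]$ we have $\Psi_p(x)\ge x^2y$ and
$e^{-x^2y}\le1-x^2(1-e^{-y})$. Hence
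\[
 g_p\ge\tfrac13(1-e^{-y})\ge\tfrac16\min(1,y).
\]
If $y\le1$, we take $x_p=1$. If $y>1$, then $g_p\ge1/6$, and we take
$x_p=e^{-g_p}/2$. As $\Psi_p$ is nondecreasing,
$e^{-g_p}\le x_p+e^{-\Psi_p(x_p)}$, so $\Psi_p(x_p)\le g_p+\log2$. In both
cases \eqref{xp} holds.

Now let
\[
 A'=\{n\in A:\ v_p(n)x_p^2\le1\ \text{for all }p\le N\}.
\]
From the definition of $\Psi_p$,
\[
 \eta\,\mu(A\setminus A')\le\sum_p\Psi_p(x_p),
 \qquad
 1+\eta\sum_{n\in A'}v_p(n)a_n^2\le x_p^{-2}\big(1+\Psi_p(x_p)\big).
\]
We insert $A'$ in \eqref{defG}, and then use \eqref{massA}, \eqref{sumg},
\eqref{xp} and $\eta\le\la$. This gives
\[
 G(\eta)\le\eta\,\mu(A^c)+2\sum_p\big(\log(1/x_p)+\Psi_p(x_p)\big)
 \le26\,h(\la).
\]
So \eqref{goal} holds, and b) is proved.
\medskip

It remains to indicate the changes needed for c). Define $G^*$ by
\eqref{defG}, with $\min(1,v_p(n))$ in place of $v_p(n)$. Make the same
replacement in $\Psi_p$ and in Step 3, and use \eqref{one2} instead of
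\eqref{one1}. We obtain \eqref{goal} for $G^*$, and hence
$\I[G^*]\le CK\,\I[h]$.

To compare $G$ with $G^*$, let $v=\log N/\log2$ and $M=1+\log v$. Thus
$v_p(n)\le v$ for $n\le N$, and $M\asymp\log\log3N$. Take a set $A$ that
attains $G^*(\la)$, and put $y_p=\la\,\mu(\{n\in A:p\mid n\})$. Remove from
$A$ the multiples of all primes with $y_p\le1$. The resulting set shows that
\[
 G(M\la)\le M\la\,\mu(A^c)+M\sum_{y_p\le1}y_p
 +\sum_{y_p>1}\log(1+Mv\,y_p)\le CM\,G^*(\la),
\]
where we used $\log(Mv)\le2M$. By \eqref{scale},
$\I[G]\le CM^{1/2}\I[G^*]$. Lemma \ref{free} now gives c). \cqfd

{\bf Proof of Corollary \ref{c3}.} Here constants may depend on $d$ and
$\s$. Choose $\alpha$ with $\max(\s,b+1/2)<\alpha<1$. By \eqref{avg} and
partial summation,
\[
 \sum_{m\le M}d(mp)^2m^{-2\s}\le CM^{2\alpha-2\s}.
\]
Since $v_p(n)\le\log N/\log p$ for $n\le N$, it follows that
\[
 w_p\le C\Big(\frac{\log N}{\log p}\Big)^{1/2}N^{\alpha-\s}p^{-\alpha}.
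\]
Chebyshev's bound gives
$\sum_{p\le N}p^{-\alpha}(\log p)^{-1/2}\le CN^{1-\alpha}(\log N)^{-3/2}$,
and Theorem \ref{t1} a) yields the claim.

For $b=1/2$, let $d(n)=n$ if $n$ is a power of $2$, and $d(n)=0$ otherwise.
Then $d(kp)\le2d(k)$ and $\td_2(M)=O(M^{1/2})$, whereas
$S\ge\max_na_n\ge(N/2)^{1-\s}$. \cqfd

\section{Proof of Theorem \ref{t2}}

A set $B$ has distinct subset products exactly when the characters
$(\chi_n)_{n\in B}$ are quasi-independent. This means that
$\prod_{n\in B}\chi_n^{\theta_n}=1$ with $\theta_n\in\{-1,0,1\}$ forces all
$\theta_n$ to vanish. We use the following theorem of
Rodr\'{\i}guez-Piazza \cite{RP}, which is stated for all compact abelian
groups in \cite{LLQR}, Theorem 3.4: for every $E\subset\{2,\dots,N\}$,
\begin{equation}\label{RP}
 \E\sup_z\Big|\sum_{n\in E}\e_na_n\chi_n(z)\Big|
 \le C\big(q(E)\,\mu(E)\big)^{1/2}.
\end{equation}

{\bf Proof of the upper bound.} The set $A_{-1}=\{1\}$ attains $U_0$. For
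$j\ge0$, let $A_j$ attain $U_{2^j}$, and put
$E_j=A_j\setminus\bigcup_{-1\le m<j}A_m$. Then $q(E_j)\le2^j$ and
$\mu(E_j)\le U_{\lfloor2^{j-1}\rfloor}$. The sets $E_j$ are disjoint. They
cover all $n\ge2$ with $a_n\ne0$, because $U_r=0$ for $r\ge N$. By
\eqref{RP} and the monotonicity of $(U_r)$,
\[
 S\le a_1+C\sum_{j\ge0}2^{j/2}\,U_{\lfloor2^{j-1}\rfloor}^{1/2}
 \le a_1+C\sum_{r\ge0}\Big(\frac{U_r}{r+1}\Big)^{1/2}.
\]

{\bf Proof of the lower bound.} Fix $\la>0$, and take $\nu$ and $A$ as in
\eqref{defA}. Let $B\subset A$ have distinct subset products. The Riesz
product $P=\prod_{n\in B}(1+\frac14\re\chi_n)$ is positive and has Haar
integral $1$. The density of $\nu$ is at most $e^{h(\la)}$. Using Jensen's
inequality, and $\log(1+x)\ge x-x^2$ for $|x|\le1/4$, we find
\[
 h(\la)\ge\log\int P\,d\nu
 \ge\sum_{n\in B}\int\log\big(1+\tfrac14\re\chi_n\big)\,d\nu
 \ge|B|\Big(\frac18-\frac1{16}\Big).
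\]
So $q(A)\le16h(\la)$. Combined with \eqref{massA}, this gives
\[
 \min_{r\ge0}\,(r+\la U_r)\le20\,h(\la).
\]
Apply Lemma \ref{leg} to $\ell(u)=\min\{r:U_r\le u^2\}$. The last display
shows that $L\le20h$. On the other hand,
\[
 \int_0^\infty\ell(u)^{1/2}du
 =\sum_{r\ge0}\big(\sqrt{r+1}-\sqrt r\,\big)\,U_r^{1/2}
 \ge\frac12\sum_{r\ge0}\Big(\frac{U_r}{r+1}\Big)^{1/2}.
\]
Lemma \ref{free} completes the proof. \cqfd

\section{Other results}

The last section of \cite{LW2} gives upper and lower bounds on the boundary
line $\s=1/2$, for the indicator of the integers without large prime
factors. On this line, Theorem \ref{t1} leads to a closed formula for every
multiplicative weight of the class \eqref{LW}.

\begin{thm}\label{t3}
Let $\s=1/2$, and let $d$ be multiplicative and satisfy \eqref{LW}. Then,
for $N\ge2$,
\[
 S\asymp1+\sum_{p\le N}\frac{d(p)}{p^{1/2}}\,
 \exp\Big(\frac12\sum_{p'\le N/p}\frac{d(p')^2}{p'}\Big),
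\]
with constants depending only on $C_0$ and $H$.
\end{thm}

This covers, for example, the integers whose prime factors all lie in an
arbitrary prescribed set. We begin with a statement valid for all
$\s\ge0$: if the multiplicities of different primes are weakly correlated,
only the two trivial choices of $A$ matter in \eqref{defG}. Put
$W^2=\sum_na_n^2$.

\begin{prop}\label{p}
Assume \eqref{D}, and assume that for all primes $p\ne p'$
\begin{equation}\label{corr}
 \sum_nv_p(n)^2a_n^2\le K_1w_p^2,\qquad
 W^2\sum_nv_p(n)v_{p'}(n)a_n^2\le K_1w_p^2w_{p'}^2 .
\end{equation}
Then, with constants depending only on $K$ and $K_1$,
\[
 S\asymp a_1+\I[G_0],\qquad
 G_0(\la)=\min\Big\{\la W^2,\ \sum_{p\le N}\log(1+\la w_p^2)\Big\}.
\]
\end{prop}

{\bf Proof.} By Theorem \ref{t1}, it is enough to show that $G\asymp G_0$.
The choices $A=\emptyset$ and $A=\{1,\dots,N\}$ give $G\le G_0$.

Conversely, let $A$ attain $G(\la)$. Let $\mathcal P$ be the set of primes
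with $\sum_{n\in A}v_p(n)a_n^2<w_p^2/2$, and put
$y=\sum_{p\in\mathcal P}w_p^2$. By the Cauchy--Schwarz inequality and
\eqref{corr},
\[
 \frac{y^2}4\le\Big(\sum_{n\in A^c}a_n^2\sum_{p\in\mathcal P}v_p(n)\Big)^2
 \le K_1\,\mu(A^c)\Big(y+\frac{y^2}{W^2}\Big).
\]
Hence $\mu(A^c)\ge\min(y,W^2)/(8K_1)$, and
\[
 G(\la)\ge\frac{\la\min(y,W^2)}{8K_1}
 +\frac12\sum_{p\notin\mathcal P}\log(1+\la w_p^2).
\]
Since $\la y\ge\sum_{p\in\mathcal P}\log(1+\la w_p^2)$, the right side is
at least a constant multiple of $G_0(\la)$. \cqfd

{\bf Example 3.} Let $\s=0$, let $N$ be a product of $k$ distinct primes,
and let $k^{-1/2}\le\rho\le1$. Put $d(n)=\rho^{\Omega(n)}$ if $n\mid N$,
and $d(n)=0$ otherwise. Then $K=K_1=1$, $W^2=(1+\rho^2)^k$, and
$w_p\asymp\rho W$ for $p\mid N$. Set $\la_0=k\log(2k\rho^2)$. The function
$\min\{\la,k\log(1+\la\rho^2)\}$ has order $\la$ for $\la\le\la_0$, and is
at most $C\la_0+k\log(\la/\la_0)$ for $\la\ge\la_0$. Therefore, uniformly
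in $k$ and $\rho$,
\[
 S\asymp(1+\rho^2)^{k/2}\,\big(k\log(2k\rho^2)\big)^{1/2}.
\]
Here $\sum_pw_p\asymp k\rho W$ is much larger than $S$ when $k\rho^2$ is
large. So $\Phi$ cannot be replaced by $a_1+\sum_pw_p$ in
Theorem \ref{t1} b).
\bigskip

{\bf Proof of Theorem \ref{t3}.} Constants may now depend on $C_0$ and $H$.
Condition \eqref{D} holds by Example 1. From \eqref{LW} we get
$d(p)\le C_0$ and
\begin{equation}\label{local}
 \sum_{j\ge1}j^2\,\frac{d(p^j)^2}{p^j}\le C\,\frac{d(p)^2}p,
 \qquad
 \sum_{j\ge2}\frac{d(p^j)^2}{p^j}\le\frac C{p^2}.
\end{equation}
For $x\ge1$ put
\[
 B(x)=\sum_{n\le x}\frac{d(n)^2}n,\qquad
 \Pi(x)=\prod_{p\le x}\sum_{j\ge0}\frac{d(p^j)^2}{p^j}
 \asymp\exp\Big(\sum_{p\le x}\frac{d(p)^2}p\Big).
\]
By Mertens' estimates, $\Pi(x)\le C_\delta\Pi(x^\delta)$ for each
$\delta\in(0,1]$.

We recall the standard proof that $B\asymp\Pi$. Clearly $B\le\Pi$. Give
mass $d(n)^2/(n\Pi(y))$ to each integer $n$ with no prime factor above $y$.
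Under this probability, the mean of $\log n$ is at most
$C\sum_{p\le y}(\log p)/p\le C\log y$, by \eqref{local}. Take $y=x^\delta$
with $\delta$ small and fixed. Markov's inequality then gives
$B(x)\ge\Pi(x^\delta)/2$. Consequently
\begin{equation}\label{BPi}
 B(x)\asymp\Pi(x)\asymp B(x^{1/2})\qquad(x\ge1).
\end{equation}

Let $u_p=d(p)^2p^{-1}B(N/p)$ for $p\le N$. By multiplicativity and
\eqref{local}, the integers prime to $p$ contribute at least $cB(x)$ to
$B(x)$, and
\[
 c\,u_p\le w_p^2\le\sum_nv_p(n)^2a_n^2\le C\,u_p .
\]
This is the first part of \eqref{corr}. The second part is trivial if
$pp'>N$. If $pp'\le N$ and $p'<p$, then $N/p'\ge N^{1/2}$, so
$W^2=B(N)\le CB(N/p')$ by \eqref{BPi}. Hence
\[
 W^2\sum_nv_p(n)v_{p'}(n)a_n^2
 \le C\,B(N/p')\,\frac{d(p)^2d(p')^2}{pp'}\,B\Big(\frac N{pp'}\Big)
 \le C\,u_pu_{p'} .
\]
Thus Proposition \ref{p} applies.

Let $R(\la)$ be the number of primes with $\la w_p^2\ge1$. Since
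$w_p^2\le CW^2/p$, we have $R(\la)\le C\la W^2$. Also
$\sum_p\log(1+\la w_p^2)\ge R(\la)\log2$. Therefore $G_0\ge cR$, and
\[
 \I[G_0]\ge c\,\I[R]=2c\sum_pw_p .
\]
Together with Theorem \ref{t1} a), this gives
$S\asymp1+\sum_pw_p\asymp1+\sum_pu_p^{1/2}$. Substituting \eqref{BPi} in
$u_p$ yields the stated formula. \cqfd

\end{document}
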